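# THE EXACT RANGE OF STRONG DUALITY IN VECTOR QUASICONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien [1] proved strong duality for vector quasiconcave programs with affine constraints on a polytope. We determine all convex sets $D$ in a locally convex space on which his $T_1$-dual, taken with respect to the decision variable, has no gap for every finite feasible affine system and every lower semicontinuous quasiconcave objective defined on an open convex neighbourhood of $D$. Section 1 describes these sets by two conditions on their supporting hyperplanes. They include all planar convex sets and all intersections of polytopes with strictly convex sets, but not a solid circular cylinder. Section 2 contains the duality theorem, followed by the corresponding classifications for factorized objectives and, for closed sets in $R^n$, for continuous objectives. In Section 3 the surrogate form of the theorem is extended, still without a constraint qualification, to finitely many continuous strictly convex constraints.

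## 1. SUPPORTING FUNCTIONALS AND A SEPARATION THEOREM

Let $X$ be a real Hausdorff locally convex space and $D\subset X$ a nonempty convex set, not necessarily closed or bounded. By a *functional* we mean a continuous affine function $g:X\to R$, and $g'$ denotes its linear part. As in [1], a *polytope* is a finite intersection of closed half-spaces and may be unbounded. For any real function $\varphi$ on $X$ we put
$$D(\varphi)=\{x\in D\mid \varphi(x)\le 0\}.$$

A *system* is a finite family of functionals $g_1,\dots,g_m$. We associate with it
$$\mathcal D=\{x\in D\mid g_i(x)\le0,\ i=1,\dots,m\},\qquad \Lambda=\Big\{\sum_i z_ig_i\ \Big|\ z_i\ge0\Big\},$$
and call it *feasible* if $\mathcal D\neq\emptyset$. An equation $g=0$ is entered as the pair $g,-g$.

A functional $q$ *supports* $D$ if $q\ge0$ on $D$ and the *contact set* $\Phi=D(q)$ is nonempty. A functional $g$ is then *liftable* (with respect to $q$) if
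$$g+tq\ge0\quad\text{on } D$$
for some real $t$, which can always be taken nonnegative. A liftable functional is nonnegative on $\Phi$. If the converse holds as well, $q$ is called *sharp*. Lifting from a face is the idea behind the nice cones of conic duality (see [11]).

**Definition.** The set $D$ is *regular* if every supporting functional $q$, with contact set $\Phi$, satisfies the following two conditions.

(R1) If $\dim\Phi\ge2$, then every functional that is nonnegative on $\Phi$ and has a zero in $\Phi$ is liftable.

(R2) If $g\ge0$ on $\Phi$ and the functional $\ell$ takes both signs on $\Phi$, then $g+s\ell$ is liftable for some real $s$.

Both conditions hold when $q$ is sharp, and both are void when $\Phi$ is a point.

**Lemma 1.1.** Let $q$ support $D$ with contact set $\Phi$.

(a) If $q$ satisfies (R2), then every functional $g\ge 0$ on $\Phi$ with two distinct zeros in $\Phi$ is liftable.

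(b) If $\dim\Phi=1$, then (R2) holds if and only if every functional vanishing on $\Phi$ is liftable.

Proof. (a) Choose $\ell$ with the values $1$ and $-1$ at the two zeros. If $g+s\ell$ is liftable, it is nonnegative at both points, so $s=0$.

(b) Necessity follows from (a). Conversely, let $g,\ell$ be as in (R2), and let $p\in\Phi$ be the zero of $\ell$. For a suitable $s$ the functional $g+s\ell-g(p)$ vanishes on $\Phi$ and is therefore liftable. Since $g(p)\ge0$, so is $g+s\ell$. □

The next lemma is a standard theorem of the alternative.

**Lemma 1.2.** Let $\Phi\subset X$ be convex, let $C=\{x\in\Phi\mid g_i(x)\le0\ \forall i\}$ be nonempty, and let the functional $h$ be nonpositive on $C$. Then there is $\lambda\in\Lambda$ for which one of the following holds:

(α) $\lambda\ge0$ on $\Phi$, and $\lambda$ does not vanish identically on $\Phi$;

(β) $h\le\lambda$ on $\Phi$.

Proof. In $R^{m+1}$ put
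$$M=\{(g_1(x),\dots,g_m(x),h(x)-\rho)\mid x\in\Phi,\ \rho\ge0\},\qquad N=\{(u,t)\mid u\le0,\ t\ge0\}.$$
If $(u,t)\in N\cap\operatorname{ri}M$, then $(u,t+\delta)\in M$ for some $\delta>0$, so $h$ is positive somewhere on $C$. Hence $N\cap\operatorname{ri}M=\emptyset$.

A polytope that misses the relative interior of a convex set in a finite-dimensional space is separated from that set by a hyperplane not containing the set [12, Theorem 20.2]. Thus some form $\langle z,u\rangle-bt$ is at most $\gamma$ on $N$, at least $\gamma$ on $M$, and not identically $\gamma$ on $M$. The first property gives $z\ge0$, $b\ge0$, $\gamma\ge0$. With $\lambda=\sum z_ig_i$ we get $\lambda-bh\ge\gamma$ on $\Phi$. If $b>0$, then $\lambda/b$ satisfies (β). If $b=0$, evaluation at a point of $C$ gives $\gamma=0$, and (α) holds. □

For a single constraint $\lambda$ the lemma gives the following rule:

(1.1) if $\lambda$ is negative somewhere on $D$ and $h\le0$ on $D(\lambda)$, then $h\le\mu\lambda$ on $D$ for some $\mu\ge0$.

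The duality theory of [1] rests on Rubinstein's theorem on separating a polytope from a relatively open convex set. The following theorem takes its place here.

**Theorem 1.1.** (Separation theorem.) The following statements are equivalent.

(a) $D$ is regular.

(b) For every feasible system and every functional $h\le0$ on $\mathcal D$ there is $\lambda\in\Lambda$ such that $h\le0$ on $D(\lambda)$.

(c) Statement (b) holds for systems consisting of two equations.

Proof. (a) ⇒ (b). We begin with one step of the facial reduction of Borwein and Wolkowicz [2]. The cone
$$\Lambda_+=\{\lambda\in\Lambda\mid\lambda\ge0\text{ on }D\}$$
is finite-dimensional. Let $q$ be the sum of finitely many of its elements that span its linear hull, and put $\Phi=D(q)$. Then $\mathcal D\subset\Phi$, the functional $q$ supports $D$, and

(1.2) every element of $\Lambda_+$ vanishes on $\Phi$.

If $h\le0$ on $\Phi$, then $q$ is the required multiplier. Otherwise fix $b\in\Phi$ with $h(b)>0$ and apply Lemma 1.2 to $\Phi$.

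Suppose first that $\lambda$ satisfies (α). Then $\lambda$ vanishes on $\mathcal D$, but it is not liftable, for otherwise $\lambda+tq$ would contradict (1.2). By (R1), $\dim\Phi=1$. Hence $\lambda$ has exactly one zero $p$ in $\Phi$, $\mathcal D=\{p\}$ and $\lambda(b)>0$. Put
$$s=\frac{h(b)-h(p)}{\lambda(b)}>0 .$$
The functional $s\lambda-h+h(p)$ vanishes at $p$ and $b$, hence on $\Phi$, and it is liftable by Lemma 1.1. So for some $t\ge0$
$$h\le h-h(p)\le s\lambda+tq\quad\text{on }D,$$
and $s\lambda+tq$ is the required multiplier.

Suppose now that $\lambda$ satisfies (β) but not (α). Since $\lambda(b)\ge h(b)>0$, the functional $\lambda$ takes both signs on $\Phi$. Condition (R2), with $g=\lambda-h$ and $\ell=\lambda$, gives $s\in R$ and $t\ge0$ such that
$$h\le(1+s)\lambda+tq\quad\text{on }D .$$
Evaluation at $b$ shows that $1+s>0$. The right-hand side therefore belongs to $\Lambda$ and is the required multiplier.

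(b) ⇒ (c) is immediate.

(c) ⇒ (a). Let $q$ support $D$ with contact set $\Phi$. To prove (R2), take $g,\ell$ as in that condition. The system $q=\ell=0$ is feasible. Choose $b\in\Phi$ with $\ell(b)>0$, and $\kappa$ so large that $h=\kappa\ell-g$ is positive at $b$. On the feasible set $h=-g\le0$, so (c) provides $\lambda=\alpha\ell+\beta q$ with $h\le0$ on $D(\lambda)$. As $b\notin D(\lambda)$, we have $\alpha>0$, and consequently $\lambda$ is negative somewhere on $\Phi$. By (1.1),
$$g+(\mu\alpha-\kappa)\ell+\mu\beta q\ge0\quad\text{on }D$$
for some $\mu\ge0$. This is (R2).

To prove (R1), let $\dim\Phi\ge2$, $g\ge0$ on $\Phi$ and $g(p)=0$ with $p\in\Phi$. Suppose that $g$ is not liftable. By Lemma 1.1(a), the feasible set of the system $q=g=0$ is $\{p\}$. Choose $a,b\in\Phi$ such that $p,a,b$ are affinely independent, and a functional $\ell$ with
$$\ell(p)=0,\qquad \ell(a)=1,\qquad \ell(b)=-1 .$$
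Applying (c) to $\ell$ and to $-\ell$, we obtain $\lambda_\pm=\alpha_\pm g+\beta_\pm q$ with $\pm\ell\le0$ on $D(\lambda_\pm)$. Then $\lambda_+(a)>0$ and $\lambda_-(b)>0$, whence $\alpha_\pm>0$.

Since $g$ is not liftable, each $\lambda_\pm$ is negative somewhere on $D$. By (1.1), $\pm\ell\le\mu_\pm\lambda_\pm$ on $D$, and evaluation at $a$ and $b$ gives $\mu_\pm>0$. Adding the two inequalities, we get
$$(\mu_+\alpha_++\mu_-\alpha_-)\,g+(\mu_+\beta_++\mu_-\beta_-)\,q\ge0\quad\text{on }D .$$
Thus $g$ is liftable, a contradiction. □

In finite dimension regularity has a geometric meaning. We say that $D$ is *polyhedral at* $p\in D$ if the cone of feasible directions $R_+(D-p)$ is a polytope.

**Theorem 1.2.** (Structure theorem.) A regular set in $R^n$ is polyhedral at each of its non-extreme points. A compact convex set $D\subset R^n$ is regular if and only if

(i) $D$ is polyhedral at each of its non-extreme points, and

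(ii) every supporting functional whose contact set has dimension at least two is sharp.

Proof. Let $D$ be regular, let $0$ be a non-extreme point of $D$, and put $K=R_+D$. Fix a segment in $D$ with midpoint $0$. If a linear form $q$ is nonnegative on $K$ and a linear form $g$ is nonnegative on $K\cap\ker q$, then both vanish on this segment. Lemma 1.1(a) therefore yields

(1.3) for all such $q$ and $g$ there is $t$ with $g+tq\ge0$ on $K$.

We claim that a convex cone $K$ which satisfies (1.3), and whose closure is a polytope, is closed. Let $x\in\overline K$. The smallest face of $\overline K$ containing $x$ has the form $\Psi=\overline K\cap\ker q$ with $q\ge0$ on $K$. By (1.3), every linear form nonnegative on $K\cap\ker q$ is nonnegative on $\Psi$. So the convex cone $K\cap\ker q$ is dense in $\Psi$. It then contains $\operatorname{ri}\Psi$, and in particular $x$.

Property (1.3) passes to linear images, and every closed convex cone in the plane is a polytope. By the claim, all planar images of $K$ are closed, so they coincide with those of $\overline K$. Mirkil's theorem [9] states that a closed convex cone in $R^n$ with closed two-dimensional projections is a polytope. Hence $\overline K$ is a polytope, and the claim gives $K=\overline K$.

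Now let $D$ be compact. Every functional attains its minimum on each contact set, so (R1) implies (ii). Conversely, assume (i) and (ii). Only contact sets $\Phi=D(q)$ of dimension one remain to be checked. Take $p\in\operatorname{ri}\Phi$. The polytope $\Pi=p+R_+(D-p)$ contains $D$, $q\ge0$ on $\Pi$, and $\Pi(q)$ is the line through $\Phi$. If $g$ vanishes on $\Phi$, Farkas' lemma gives $g+tq\ge0$ on $\Pi$ for some $t$. Lemma 1.1(b) completes the proof. □

Call a set $V\subset X$ *strictly convex* if the open segment between any two distinct points of $V$ lies in $\operatorname{int}V$.

**Theorem 1.3.** Every nonempty convex set in $R^2$ is regular, and so is the space $X$. A nonempty intersection of a regular set with a polytope, or with a strictly convex set, is regular.

Proof. In the plane, either a contact set $D(q)$ is a point, or it is all of $D$, or the functionals vanishing on it are the multiples of $q$. In the last case Lemma 1.1(b) applies. The only functional supporting $X$ is zero.

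Let $D$ be regular and $P$ a polytope. Given a feasible system on $D\cap P$, add to it the inequalities defining $P$ and apply Theorem 1.1(b) to $D$. The multiplier has the form $\lambda_1+\lambda_2$, where $\lambda_1\le0$ on $P$ and $\lambda_2$ comes from the given system. Then $(D\cap P)(\lambda_2)\subset D(\lambda_1+\lambda_2)$, so $D\cap P$ satisfies Theorem 1.1(b).

Let $V$ be strictly convex, and let $q$ support $D\cap V$ with a contact set having more than one point. This set contains a point $p\in\operatorname{int}V$. Considering segments issuing from $p$, we see that $q$ supports $D$. Put $\Phi=D(q)$, and let $g\ge0$ on $\Phi\cap V$.

Separate the open set $\operatorname{int}V\times(-\infty,0)$ from $\{(x,t)\mid x\in\Phi,\ t\ge g(x)\}$. The separating hyperplane is not vertical, because $p\in\Phi\cap\operatorname{int}V$. We obtain a functional $a$ with $a\le0$ on $V$ and $g+a\ge0$ on $\Phi$. On $D\cap V$ we have $g\ge g+a$, and a zero of $g$ in $\Phi\cap V$ is a zero of $g+a$. Hence (R1) and (R2) for $D$, applied to $g+a$, give (R1) and (R2) for $D\cap V$. □

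**Corollary.** Let $n\ge3$, and let $D\subset R^n$ be a compact convex body with exactly one supporting hyperplane at each boundary point. Then $D$ is regular if and only if it is strictly convex.

Proof. Sufficiency follows from Theorem 1.3. Suppose that $D$ is regular and its boundary contains a segment. At the midpoint the cone of feasible directions is a polytope with only one supporting hyperplane, hence a half-space. So some contact set $D(q)$ has dimension $n-1\ge2$. Let $g$ be nonconstant on $D(q)$, with minimum $0$ attained at $p$. By (R1), some $g+tq$ defines a second supporting hyperplane at $p$, which is impossible. □

## 2. DUALITY UNDER AFFINE CONSTRAINTS

Let $Y\neq\{0\}$ be a topological linear space ordered by a pointed convex cone $Y_+$ with nonempty interior, and fix $e\in\operatorname{int}Y_+$. We write $y>y'$ for $y-y'\in\operatorname{int}Y_+$. For $M\subset Y$, the set $\operatorname{Sup}^wM$ consists of those $y\in\overline M$ for which no element of $M$ is $>y$. The set $\operatorname{Inf}^wM$ is defined symmetrically.

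Let $W$ be a topological linear space, and let $F_1:X\to W$ be affine, with $\langle w^*,F_1(\cdot)\rangle$ continuous for every $w^*\in W^*$. Let $F_2:B\to Y$ be defined on an open convex set $B\supset F_1(D)$. We call $F_2$ *quasiconcave* if the sets $\{F_2\ge y\}$ are convex, and *lower semicontinuous* if the sets $\{F_2>y\}$ are open. For quasiconcave $F_2$ the latter sets are convex too, being increasing unions of the sets $\{F_2\ge y+\varepsilon e\}$.

Put $F=F_2\circ F_1$. For a feasible system the primal problem is

$$\text{find}\quad \operatorname{Sup}^w\big(F(\mathcal D)-Y_+\big)=S. \tag{2.1}$$

For $\lambda\in\Lambda$ and $w^*\in W^*$ put
$$r(\lambda,w^*)=\sup_{x\in D}\big(\langle w^*,F_1(x)\rangle-\lambda(x)\big),$$
$$E(\lambda,w^*)=\{w\in F_1(D)\mid\langle w^*,w\rangle\le r(\lambda,w^*)\},$$
$$L(\lambda,w^*)=\operatorname{Sup}^w\big(F_2(E(\lambda,w^*))-Y_+\big).$$
The $T_1$-dual of [1], in which $\lambda$ is written as $-\langle z^*,G(\cdot)\rangle$, is

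$$\text{find}\quad \operatorname{Inf}^w\bigcup_{r(\lambda,w^*)<\infty}L(\lambda,w^*)=I. \tag{2.2}$$

We say that the dual is *attained* if every point of $S$ lies in one of the sets $L(\lambda,w^*)$.

From the definitions, $F_1(\mathcal D)\subset F_1(D(\lambda))\subset E(\lambda,w^*)$. Suppose that $W=X$ and $F_1$ is the identity. We then speak of the dual *with respect to the decision variable*, and we have

$$D(\lambda)\subset E(\lambda,w^*),\qquad E(\lambda,\lambda')=D(\lambda). \tag{2.3}$$

In this case (2.2) is a vector form of the surrogate dual of Luenberger [7] and Greenberg and Pierskalla [4]; see [8] for surrogate duality in vector optimization. Any objective $F_2\circ F_1$ with continuous $F_1$ can be dualized in this way.

For $\emptyset\ne E\subset B$ let $O(E)=F_2(E)-\operatorname{int}Y_+$. This open set has the same closure as $F_2(E)-Y_+$, and therefore
$$\operatorname{Sup}^w\big(F_2(E)-Y_+\big)=\partial O(E).$$

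**Lemma 2.1.** Let $\mathcal E$ be a nonempty family of sets lying between $F_1(\mathcal D)$ and $B$, and put $T=\bigcup_{E\in\mathcal E}\partial O(E)$. Suppose that for every $y\in S$ and $\varepsilon>0$ there is $E\in\mathcal E$ with $y+\varepsilon e\notin O(E)$. Then $S=\operatorname{Inf}^wT$. Moreover, if $y\in S$, $E\in\mathcal E$ and $y\notin O(E)$, then $y\in\partial O(E)$ and the hypothesis holds at $y$.

Proof. Write $O=O(F_1(\mathcal D))$, so that $S=\partial O$. Since $O$ is open and contained in each $O(E)$, it misses $\overline T$. The last assertion follows from $\overline O\subset\overline{O(E)}$ and $O(E)-Y_+\subset O(E)$.

Let $y\in S$. If $y+\varepsilon e\notin O(E)$, then the segment $[y,y+\varepsilon e]$ meets $\partial O(E)$. Hence $y\in\overline T$. If $y'<y$, the neighbourhood $y'+\operatorname{int}Y_+$ of $y$ meets $O$, so $y'\in O$ and $y'\notin T$. Thus $y\in\operatorname{Inf}^wT$.

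Conversely, let $y\in\operatorname{Inf}^wT$. Then $y\notin O$, whereas $y-te\in O$ for large $t$. If $y\notin S$, it follows that $y-te\in S\subset\overline T$ for some $t>0$. The neighbourhood $y-\operatorname{int}Y_+$ of that point then meets $T$, contrary to the choice of $y$. □

We can now state the main result. The ordered space $Y$ in it is arbitrary but fixed.

**Theorem 2.1.** (Strong duality theorem.) For the dual with respect to the decision variable, the following statements are equivalent.

(a) $D$ is regular.

(b) For every feasible system and every lower semicontinuous quasiconcave $F$ on an open convex neighbourhood of $D$, we have $S=I$ and the dual is attained.

(c) $S=I$ for every feasible system of two equations and every lower semicontinuous quasiconcave $F:X\to Y$.

Proof. (a) ⇒ (b). Let $y\in S$. The open convex set $U=\{F>y\}$ misses $\mathcal D$. So there is a functional $h$ with $h\le0$ on $\mathcal D$ and $h>0$ on $U$; if $U$ is empty, take $h=0$. Theorem 1.1 gives $\lambda\in\Lambda$ with $D(\lambda)\cap U=\emptyset$, that is, $y\notin O(D(\lambda))$. Now use (2.3) and Lemma 2.1.

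(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that $D$ is not regular. By Theorem 1.1 there are a feasible system of two equations and a functional $h\le0$ on $\mathcal D$ such that every $D(\lambda)$ meets $\{h>0\}$. Put $F=e$ on $\{h>0\}$ and $F=0$ elsewhere. Every upper set of $F$, strict or not, is one of $\emptyset$, $\{h>0\}$, $X$. Hence $F$ is quasiconcave and lower semicontinuous, and $0\in S$. By (2.3),
$$O(E(\lambda,w^*))=e-\operatorname{int}Y_+$$
for all $(\lambda,w^*)$. This neighbourhood of $0$ misses every $L(\lambda,w^*)$, so $0\notin I$. □

Theorems 1.2 and 1.3 give the following explicit consequence.

**Corollary.** Statement (b) of Theorem 2.1 holds whenever $D$ is a planar convex set, or an intersection of a polytope with finitely many strictly convex sets. For a compact convex $D\subset R^n$ it holds if and only if $D$ satisfies conditions (i) and (ii) of Theorem 1.2.

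**Remark 1.** Suzuki and Kuroiwa [14] found a constraint qualification that is necessary and sufficient for scalar surrogate duality under a *given* constraint system. Our passage from open convex sets to half-spaces is of the same kind as theirs. Their condition has to be verified for each system, whereas Theorem 2.1 identifies, by a condition on $D$ alone, when no such verification is needed for finite affine systems.

For Lagrangian conic duality, Shapiro and Nemirovski [13] showed that only polyhedral cones have no gap whenever the primal or the dual is feasible. Lourenço [6] gave sufficient conditions on the faces for the case where both are feasible. Klee [5] studied classes of convex sets that are maximal for various separation properties. We know of no earlier description of the class in Theorem 2.1.

**Remark 2.** The openness of $B$ cannot be omitted, even for polytopes. Let $D=B=\{x\in R^2\mid x_2\ge0\}$, with the constraints $x_1=x_2=0$. Let $F$ be the characteristic function of $\{x_2>0\}\cup\{x_2=0,\ x_1>0\}$. This set is convex and open in $B$, and it meets every closed half-plane containing $0$. Thus $S=\{0\}$ and $I=\{1\}$.

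For completeness we also settle the case in which $F_1$ is arbitrary. The dual (2.2) then requires Lagrange multipliers, and the class of admissible sets is smaller.

**Theorem 2.2.** The equality $S=I$ holds for all $W$ and $F_1$, all feasible systems and all lower semicontinuous quasiconcave $F_2$ if and only if every functional supporting $D$ is sharp. The dual is then attained.

Proof. Assume sharpness and let $y\in S$. Choose $w^*$ and $c$ such that $w^*\le c$ on $F_1(\mathcal D)$ and $w^*>c$ on $U=\{F_2>y\}$. Put $h=\langle w^*,F_1(\cdot)\rangle-c$, and take $q$ and $\Phi$ as in (1.2). Sharpness and (1.2) exclude alternative (α) of Lemma 1.2, so $h\le\lambda$ on $\Phi$ for some $\lambda\in\Lambda$. Lifting $\lambda-h$, we get $h\le\lambda+tq$ on $D$ with $t\ge0$. Hence $r(\lambda+tq,w^*)\le c$, the set $E(\lambda+tq,w^*)$ misses $U$, and Lemma 2.1 applies.

Conversely, let $q$ support $D$, and let $g\ge0$ on $D(q)$ fail to be liftable. Take the single constraint $q\le0$, $W=R$ and $F_1=-g$. Let $F_2=e$ on $(0,\infty)$ and $F_2=0$ elsewhere. The interval $F_1(D)$ contains both nonpositive and positive numbers, hence an interval $(0,\delta)$. If $w^*>0$, then $r(\lambda,w^*)>0$ because $g$ is not liftable. If $w^*\le0$, then $E(\lambda,w^*)$ contains $F_1(\mathcal D)$ and all larger points of $F_1(D)$. So every $E(\lambda,w^*)$ meets $(0,\infty)$, and $0\in S\setminus I$ as before. □

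**Remark 3.** By Farkas' lemma every functional supporting a polytope is sharp. Thus Theorem 2.2 contains the corollary of [1, Theorem 4.1], under our conventions on $F_2$. That theorem itself is obtained by taking for $D$ the polytope $P\subset Z\times W$ of [1], with the finest locally convex topology on $Z\times W$. Indeed, only finitely many linear forms in $z$ enter the description of $P$, and the constraint $z=0$ can be replaced by their vanishing.

The gain in Theorem 2.1 depends on dualizing with respect to the decision variable. A disc, for instance, is regular, but its tangent lines are not sharp.

We next consider continuous objectives, for which the dual need not be attained. For $d\ne0$ let $\pi_d:R^n\to R^n/Rd$ be the quotient map.

**Theorem 2.3.** (Continuous objectives.) Let $D\subset R^n$ be closed and convex, and take the dual with respect to the decision variable. Then $S=I$ for all feasible systems and all continuous quasiconcave objectives if and only if $\pi_d(D)$ is regular for every nonzero recession direction $d$ of $D$.

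Proof. *Sufficiency.* Let $y\in S$ and $\varepsilon>0$, and take $U$ and $h$ as in the proof of Theorem 2.1. Every recession direction $d$ of $\mathcal D$ satisfies $h'(d)\le0$.

Suppose that $h'(d)=0$ for some such $d\neq0$. Then $d$ is a recession direction of $D$, and $g_i'(d)\le0$ for all $i$. Let $J=\{i\mid g_i'(d)=0\}$. If $x\in D$ satisfies the constraints with indices in $J$, then $x+td\in\mathcal D$ for large $t$, and so $h(x)\le0$. The functionals $h$ and $g_i$, $i\in J$, pass to the quotient. Theorem 1.1, applied to $\pi_d(D)$, gives $\lambda\in\Lambda$ with $h\le0$ on $D(\lambda)$. Hence $y\notin O(D(\lambda))$.

Suppose instead that $h'(d)<0$ for all nonzero recession directions of $\mathcal D$. Let $K$ be the closure of $\{x\in D\mid F(x)>y+\varepsilon e\}$. If $K$ is empty, take $\lambda=0$. Otherwise $K\subset D\cap U$ by continuity, so $h>0$ on $K$ and $K$ misses the polytope $A=\{g_i\le0\ \forall i\}$.

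A common recession direction $d$ of $K$ and $A$ is one of $\mathcal D$ and satisfies $h'(d)\ge0$, so it is zero. Disjoint nonempty closed convex sets in $R^n$ without a common recession direction are strongly separated [12, Corollary 11.4.1]. By Farkas' lemma, some $\lambda\in\Lambda$ is therefore positive on $K$. Hence $y+\varepsilon e\notin O(D(\lambda))$.

In both cases Lemma 2.1 applies.

*Necessity.* Suppose that $\pi_d(D)$ is not regular. Theorem 1.1 gives a feasible system and a functional $h\le0$ on $\mathcal D$, all constant along $d$, such that every $D(\lambda)$ meets $\{h>0\}$. Choose a linear form $u$ with $u(d)=1$ and put
$$F=\min\{1,\ h_+u_+\}\,e ,$$
where the index $+$ denotes the positive part. This objective is continuous and quasiconcave, and it vanishes on $\mathcal D$. If $x\in D(\lambda)$ and $h(x)>0$, then $x+td\in D(\lambda)$ and $F(x+td)=e$ for large $t$. Again $0\in S\setminus I$. □

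**Corollary.** Let $D\subset R^n$ be a convex cone with a compact base $\Sigma$. The duality statement of Theorem 2.3 holds if and only if $\Sigma$ satisfies conditions (i) and (ii) of Theorem 1.2.

Proof. For $d\in\Sigma$ the set $\pi_d(D)$ is linearly isomorphic to $K_d=R_+(\Sigma-d)$. It is therefore enough to show that $\Sigma$ is regular if and only if all the cones $K_d$ are. When working with $K_d$ we translate $\Sigma$ so that $d=0$.

Let $\Sigma$ be regular and let $q$ support $K_d$. Then $q$ is linear, and its contact set is $R_+\Phi$, where $\Phi=\Sigma(q)$ has the same dimension. If $\dim\Phi\ge2$ and $g\ge0$ on $R_+\Phi$, then $g(0)\ge0$ and $g'\ge0$ on $\Phi$. By (R1), $g'+tq\ge0$ on $\Sigma$ for some $t$, hence on $K_d$ by homogeneity. So $q$ is sharp for $K_d$. If $\dim\Phi=1$, a functional vanishing on $\Phi$ is linear and lifts in the same way, by Lemma 1.1. Thus $K_d$ is regular.

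Conversely, let all $K_d$ be regular. Consider a feasible system on $\Sigma$ and a functional $h\le0$ on its feasible set. Let $h$ attain its maximum over that set at $d=0$. If a point of $K_d$ satisfies the constraints active at $0$, then its small positive multiples are feasible, so $h'\le0$ at that point. Theorem 1.1 gives a nonnegative combination $\lambda$ of the active constraints with $h\le h'\le0$ on $K_d(\lambda)\supset\Sigma(\lambda)$. Hence $\Sigma$ is regular. □

**Example 1.** Consider the cylinder
$$D=\{x\in R^3\mid x_1^2+x_2^2\le1,\ |x_3|\le1\}.$$
It satisfies (ii), but it violates (i) at $(1,0,0)$. To see the gap explicitly, impose $x_1=1$, $x_3=0$ and put $h=x_2+x_3$. The multipliers are $\lambda=\alpha(1-x_1)+\beta x_3$. The set $D(\lambda)$ contains $(1,0,1)$ if $\beta\le0$. If $\beta>0$, it contains

$$\big(\cos\theta,\ \sin\theta,\ -\alpha_+(1-\cos\theta)/\beta\big) \tag{2.4}$$

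for small $\theta>0$. At these points $h>0$, although $h=0$ on $\mathcal D$. For the characteristic function of $\{h>0\}$ we get $S=\{0\}$ and $I=\{1\}$.

On the other hand, the vector sum of a planar disc and a ball in $R^3$ satisfies (i), but it is not regular by the Corollary of Theorem 1.3. Conditions (i) and (ii) are thus independent.

**Example 2.** For continuous objectives, strong duality holds under all feasible systems on every pointed closed convex cone in $R^3$. It also holds on the cones $\{(x,t)\mid\|x\|_p\le t\}$, $1\le p\le\infty$, in every finite dimension. Their bases are regular by Theorem 1.3.

It fails on the cone of positive semidefinite matrices of order at least three. In the base of matrices with trace one, $\operatorname{diag}(\frac12,\frac12,0,\dots,0)$ is not an extreme point. In terms of matrix units, the direction $E_{13}+E_{31}$ is not feasible there, yet it is the limit of the feasible directions $E_{13}+E_{31}+\delta(E_{33}-E_{11})$ as $\delta\downarrow0$. So (i) is violated.

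## 3. DUALITY UNDER CONVEX CONSTRAINTS

In [1, Section 5] convex constraints are replaced by infinitely many affine ones. Strong duality is then derived for a polytope in finite dimension, under a Hausdorff convergence hypothesis. Here we aggregate the constraint functions themselves, as is usual in surrogate duality, and no passage to the limit is needed.

Let $g_1,\dots,g_m$ be functionals and let $f_1,\dots,f_p:X\to R$ be continuous convex functions. Put
$$D'=\{x\in D\mid g_i(x)\le0\ \forall i\},\qquad \mathcal D=\{x\in D'\mid f_k(x)\le0\ \forall k\},$$
and suppose that $\mathcal D\neq\emptyset$. Let $\Gamma$ be the convex cone generated by all the $g_i$ and $f_k$. Let $F$ be a lower semicontinuous quasiconcave operator on an open convex neighbourhood of $D$, and define $S$ by (2.1).

**Theorem 3.1.** Let $D$ be regular. Suppose that all $f_k$ are strictly convex, or that all $f_k$ are negative at one point of $D'$. Then
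$$S=\operatorname{Inf}^w\bigcup_{\varphi\in\Gamma}\operatorname{Sup}^w\big(F(D(\varphi))-Y_+\big),$$
and $S$ is contained in the union on the right.

Proof. As in Theorem 2.1, it suffices to find, for each functional $h\le0$ on $\mathcal D$, some $\varphi\in\Gamma$ with $h\le0$ on $D(\varphi)$.

The strict inequalities $-h<0$, $f_1<0,\dots,f_p<0$ have no common solution in $D'$. By the theorem of Fan, Glicksberg and Hoffman [3], there are $\mu_0,\dots,\mu_p\ge0$, not all zero, such that
$$\mu_0h\le f:=\sum_{k=1}^p\mu_kf_k\quad\text{on }D'.$$
Separating the open strict epigraph of $f$ from the hypograph of $\mu_0h$ over $D'$, we obtain a functional $a$ with
$$a\le f\ \text{ on }X,\qquad \mu_0h\le a\ \text{ on }D'.$$

Suppose that $\mu_0>0$. Then $h\le0$ on $D'(a)$, and this set contains $\mathcal D$. Theorem 1.1 for the system $g_1,\dots,g_m,a$ gives $\lambda\in\Lambda$ and $s\ge0$ with $h\le0$ on $D(\lambda+sa)$. Take $\varphi=\lambda+sf$.

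Suppose that $\mu_0=0$. Then $f\ge0$ on $D'$, so we are under the first hypothesis and $f$ is strictly convex. Fix $x^\circ\in\mathcal D$. From $0\le a(x^\circ)\le f(x^\circ)\le0$ it follows that $a(x^\circ)=f(x^\circ)=0$ and that $f>a$ at all other points. Theorem 1.1, applied to $-a$, gives $\lambda\in\Lambda$ with $a\ge0$ on $D(\lambda)$.

If $a+s\lambda\ge0$ on $D$ for some $s\ge0$, then $D(f+s\lambda)=\{x^\circ\}$, and we take $\varphi=f+s\lambda$.

Otherwise (1.1) shows that $\lambda$ supports $D$, and $a$ is not liftable with respect to $\lambda$. By Lemma 1.1(a), $x^\circ$ is the only zero of $a$ in $D(\lambda)$. Thus the system $\lambda,a$ has the feasible set $\{x^\circ\}$. A further application of Theorem 1.1 gives $s,s'\ge0$ with $h\le0$ on $D(s\lambda+s'a)$. Take $\varphi=s\lambda+s'f$. □

The case $p=0$ and Theorem 2.1 show that the regularity of $D$ is also necessary for this conclusion to hold for all such programs.

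**Example.** Strict convexity cannot be weakened to convexity in the first hypothesis. Let $D=R^3$, with the constraints
$$f(x)=x_1^2+x_2^2-1\le0,\qquad x_1=1,\qquad x_3=0,$$
and let $F$ be the characteristic function of $\{x_2+x_3>0\}$. Each $\varphi\in\Gamma$ has the form $\mu f+\alpha(1-x_1)+\beta x_3$. The function $f$ vanishes at $(1,0,1)$ and at the points (2.4), so every $D(\varphi)$ contains a point where $F=1$. The primal value is $0$ and the dual value is $1$.
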